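# Low Rank on Trial: Assumption-Free Certification of Task-Specific LLM Rankings under Sparse Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fine-grained leaderboards for large language models may rest on so few comparisons that most task–model cells are never observed. Existing certificates for this regime assume a Bradley–Terry model with an exactly low-rank score matrix. We determine how precisely the error of a leaderboard can be certified with no assumption on the preferences. Given $n$ comparisons, $D$ cells and any collection of top-$K$ claims, we construct a polynomial-time confidence interval for the fraction of false claims. It is valid in finite samples for all preference probabilities, including intransitive ones. When the scores are low rank plus idiosyncratic noise and $n\le D$, its expected length is $O(1/\log(e+n/D^{3/4}))$. We prove a matching lower bound at every such model with a contested top-$K$ boundary. The true error can therefore be certified if and only if $n/D^{3/4}\to\infty$. With pass/fail ratings in place of comparisons, $D^{1-o(1)}$ observations are necessary. The construction expresses powers of a model's win rate through its results against different opponents, and verifies these expressions on the few cells observed four times.

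*Keywords:* Large language model evaluation; pairwise comparisons; misspecified low-rank models; distribution-free inference; top-$K$ certification.

## 1 Introduction

Platforms such as Chatbot Arena rank large language models (LLMs) from human votes between two responses (Chiang et al., 2024). Users increasingly want a separate ranking for each task (Frick et al., 2025). With $d_t$ tasks and $d_m$ models there are $D=d_td_m$ cells to rank, and a fine division into tasks leaves most cells with little or no data.

Li, Simchi-Levi and Sun (2026a) address this by assuming a Bradley–Terry–Luce (BTL) model whose score matrix has known rank $r$. They recover all scores from a number of comparisons nearly linear in $\bar d=\max\{d_t,d_m\}$. They also declare each cell top-$K$, non-top-$K$ or unresolved, with simultaneous asymptotic validity.

These guarantees depend on exact low rank, which real scores are unlikely to satisfy. A model can be unusually good at one task for reasons that no shared factor captures. In the Arena study of that paper, separate per-task fits overtake the low-rank fit in top-$K$ recovery at the largest subsample considered. The user of a leaderboard therefore faces a question that the low-rank theory leaves open: *how many of its claims are wrong?*

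It is not clear that sparse data can answer this. Top-$K$ membership is a discontinuous function of a cell's win rate, so counting errors involves moments of all orders. The usual estimate of a $j$-th moment needs cells observed $j$ times, and these appear only when $n\gtrsim D^{1-1/j}$. This suggests that almost $D$ comparisons are needed. We show that $j=4$ is enough, and that it is necessary. Our contributions are as follows.

- **A finite-sample audit for any leaderboard.** We give a confidence interval for the fraction of false top-$K$ claims. Its coverage requires neither low rank, nor the BTL link, nor transitivity. The claims may come from a low-rank fit, a neural predictor or an LLM judge.

- **The optimal length of the interval.** Under low rank plus noise, the length is of order $1/\log(e+n/D^{3/4})$. The procedure uses no knowledge of the rank or the noise law. A matching lower bound holds throughout $n\le D$.

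- **A separation between comparisons and ratings.** If each observation is a pass/fail rating of one cell, no valid interval shrinks for $n\le D^{1-\epsilon}$.

Together with two elementary propositions, these results give the following picture for $d_t\asymp d_m\asymp d$. In every row the guarantee must hold for all preferences.

| Guarantee | Actual scores | Observations |
|---|---|---|
| Small fraction of false claims | exactly low rank | $d\,\mathrm{polylog}\,d$ suffice |
| Fraction of false claims, up to $o(1)$ | low rank plus noise | $n/d^{3/2}\to\infty$ is necessary and sufficient |
| The same, from pass/fail ratings | low rank plus noise | $d^{2-o(1)}$ are necessary |
| No false claim, most cells resolved | exactly low rank | order $d^2$ are necessary |

### 1.1 Related work and positioning

**Uncertainty in leaderboards.** Rank confidence sets are usually obtained by testing differences between directly observed items (Mogstad et al., 2024; Neuhof and Benjamini, 2026; Khosravi and Huo, 2026). Model-free ranking by win rate (Shah and Wainwright, 2018) and estimation of BTL skill distributions (Jadbabaie et al., 2020) also use many comparisons per item. Li, Simchi-Levi and Sun (2026a,b) reach unobserved cells by assuming exact low rank. We use low rank only to shorten an interval that is valid without it.

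**Distribution-free inference.** Lee and Barber (2021) show that distribution-free intervals for a conditional mean can shrink once $n$ exceeds the square root of the support size. Carpentier et al. (2018) use repeated entries to build Frobenius confidence sets in matrix completion. Proposition 5.1 adapts this second-moment idea. It gives only a Chebyshev-type bound on the ranking error, which stays loose when the predictor's error does not vanish.

**Mixtures and moments.** Tian et al. (2017) show that $j$ tosses per coin determine a population of biases only to accuracy of order $1/j$. The same obstruction underlies our bound for ratings. The closest precedent for the number four is Vandermeulen and Scott (2019). They prove that a finite mixture with linearly independent components is determined by groups of four observations, and that three do not suffice in general. Theirs is an identifiability theorem. We need a finite-sample certificate for a continuum of scores, with opponents whose strengths are also latent, and we obtain matching rates. Our lower bound uses moment-matching priors, as in Lepski et al. (1999), and the oscillating perturbations of deconvolution theory (Fan, 1991).

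## 2 Problem Setup

**Observation model.** A *preference array* $M$ consists of one skew-symmetric matrix $M_t\in[-1,1]^{d_m\times d_m}$ for each task. We observe $n\ge5$ independent tuples $(t_i,m_i,m_i',Y_i)$. Here $Y_i=1$ if $m_i$ wins, $Y_i=-1$ otherwise, and
$$\mathbb E[Y_i\mid t_i,m_i,m_i']=M_{t_i}(m_i,m_i').$$
The BTL model is the case $M_t(m,m')=\tau(\Theta_{tm}-\Theta_{tm'})$, where $\tau(u)=\tanh(u/2)$.

**Sampling design.** As in the inference theory of Li et al. (2026a), the design is known and nearly uniform. Order each sampled pair by a fair coin. We assume that each triple with $m\ne m'$ has probability
$$\frac1{\Omega Dd_m}\le p(t,m,m')\le\frac{\Omega}{Dd_m}$$
for a constant $\Omega$. Put $\omega_i=1/\{Dd_m\,p(t_i,m_i,m_i')\}\le\Omega$.

**Ranking targets.** Write $\operatorname{avg}$ for a uniform average. Models are ranked by their centered win rates
$$b_{tm}=\operatorname{avg}_{m'}M_t(m,m')\in[-1,1],$$
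with ties broken in a fixed order. Under BTL this is exactly the ranking by $\Theta_{tm}$. Fix $1\le K<d_m$, and let $T_{tm}\in\{0,1\}$ indicate membership in the top $K$ on task $t$.

A *report* is a matrix $S\in\{1,-1,0\}^{d_t\times d_m}$, whose entries mean top-$K$, non-top-$K$ and unresolved. The fraction of cells carrying a false claim is
$$\mathsf{Err}=\operatorname{avg}_t\mathsf{Err}_t,\qquad \mathsf{Err}_t=\operatorname{avg}_m\big(\mathbf 1\{S_{tm}=1\}-S_{tm}T_{tm}\big).$$
For a complete top-$K$ list, $\mathsf{Err}_t$ is $2K/d_m$ times the normalized Hamming error. An interval $I$ is *honest* if $\Pr_M(\mathsf{Err}\in I)\ge1-\alpha$ for every preference array $M$. We fix $\alpha\in(0,1/2)$.

We count false claims because excluding them altogether is impossible, even if the rank is misjudged by only one.

**Proposition 2.1 (Family-wise certificates need dense data).** *Suppose a data-driven report contains a false claim with probability at most $\alpha$ under every BTL model of rank at most $r+1$. Under every BTL model of rank at most $r$, the expected fraction of cells carrying a correct claim is then at most $\alpha+2\Omega n/D$.*

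**Working model.** Interval lengths are evaluated under the following model. It is never used for coverage.

**Assumption 2.2 (Low rank plus noise).** Preferences are BTL with $\Theta_{tm}=x_{tm}+\xi_{tm}$. For constants $r$ and $B\ge1$:

1. The deterministic matrix $X=(x_{tm})$ has rank at most $r$, centered rows, and entries in $[-B,B]$.
2. For each task, every interval of length $\ell\ge d_m^{-1/2}$ contains at most $B\ell d_m$ of the $x_{tm}$.
3. The $\xi_{tm}$ are i.i.d. with an arbitrary law on $[-B,B]$.

Condition 2 says that opponents have a range of predictable strengths. No incoherence or eigenvalue condition is imposed. For statements about length we work in the sparse regime
$$\bar d\ge3,\qquad \bar d\log\bar d\le D^{3/4},\qquad n\le D. \tag{1}$$
The effective sample size is
$$H=n/D^{3/4}.$$
The expected number of cells observed four times is of order $H^4$.

## 3 Auditing a Leaderboard: Opponent Profiles and Fourth Moments

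### 3.1 From opponent profiles to an error interval

**Opponent profiles.** Split the data into folds $I_0,\dots,I_4$ of size $N=\lfloor n/5\rfloor$. The report may depend on anything except folds 1–4. For a set $A$ of opponents, the statistic
$$\widehat\chi^{\,f}_A(t,m)=\frac DN\sum_{i\in I_f}\omega_iY_i\,\mathbf 1\{t_i=t,\ m_i=m,\ m_i'\in A\} \tag{2}$$
has mean $\chi_A(t,m)=d_m^{-1}\sum_{m'\in A}M_t(m,m')$. Write $\widehat b^f$ for (2) when $A$ contains all models.

Fold 0 will divide the tasks into $L$ groups $\mathcal T_g$ and the models into $L$ tiers $\mathcal M_j$. The *profile* of a cell is $\chi=(\chi_{\mathcal M_j})_{j\le L}$, with estimate $\widehat\chi^f$. Its coordinates sum to $b$.

**Polynomial steps.** For odd $q$, the function $\kappa(u)=\{\sin(q\arcsin u)/u\}^4$ is a polynomial. Let $\mathcal P_q$ consist of the Jackson-type steps
$$P_s(y)=\frac{\int_{-1}^y\kappa((u-s)/2)\,du}{\int_{-1}^1\kappa((u-s)/2)\,du},\qquad s\in\{-1,-1+1/q,\dots,1\}.$$
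Each increases from 0 to 1 on $[-1,1]$ and has degree below $4q$. Let $A_q$ be the largest sum of absolute coefficients among the polynomials $P$ and $P-P^2$, $P\in\mathcal P_q$. Finally, put
$$L=\lceil H^{1/20}\rceil,\qquad v=\frac{\Omega D}N,\qquad \eta=L(1+v)^2\sqrt{\frac8{\alpha D}},\qquad \eta_0=\frac{4L(1+v)}{\alpha d_m}.$$

**Algorithm 1 (Fourth-order audit of a report $S$).**

1. Let $\check b$ be a best rank-$L$ approximation of $\widehat b^0$. Run $k$-means++ with $L$ centers on its rows to form the groups, and on its columns to form the tiers.

2. For each cell, form $\widehat z=(\widehat\chi^1,-\widehat b^2\widehat\chi^1)$ and $\widehat z'=(\widehat\chi^3,-\widehat b^4\widehat\chi^3)$ in $\mathbb R^{2L}$, where superscripts denote folds. Let $\widehat\Gamma_g$ be the positive semidefinite matrix nearest in Frobenius norm to $D^{-1}\sum_{t\in\mathcal T_g}\sum_m\widehat z\,\widehat z'^{\top}$.

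3. Set $\widehat a_t=\operatorname{avg}_m\widehat\chi^1(t,m)$ and $\widehat a_t'=\operatorname{avg}_mS_{tm}\widehat\chi^1(t,m)$.

4. For each odd $q\le\log(e+H)$, set $k=8q$ and do the following.

   (a) Over $\beta_{g,i}\in\mathbb R^L$ with $\beta_{g,1}=\mathbf 1$, solve the ridge problem
   $$Q=\min_\beta\sum_{g}\sum_{i=1}^{k-1}\binom{\beta_{g,i+1}}{\beta_{g,i}}^{\!\top}\big\{\widehat\Gamma_g+(\eta+\eta_0)I\big\}\binom{\beta_{g,i+1}}{\beta_{g,i}}.$$

   (b) For $t\in\mathcal T_g$, define linear functionals on polynomials of degree at most $k$ by
   $$\widehat\mu_t(1)=1,\quad\widehat\mu_t'(1)=\operatorname{avg}_mS_{tm},\quad\widehat\mu_t(y^i)=\beta_{g,i}^\top\widehat a_t,\quad\widehat\mu_t'(y^i)=\beta_{g,i}^\top\widehat a_t'.$$

   (c) Let $\widehat P_t\in\mathcal P_q$ minimize $\widehat\Phi_t(P)=|\widehat\mu_t(P)-K/d_m|+4\widehat\mu_t(P-P^2)$. Set
   $$\widehat{\mathsf{Err}}_t=\operatorname{avg}_m\mathbf 1\{S_{tm}=1\}-\widehat\mu_t'(\widehat P_t),\qquad R_q=\operatorname{avg}_t\big(\widehat\Phi_t(\widehat P_t)\big)_++6A_q\sqrt{kQ}.$$

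5. Keep the $q$ with the smallest radius $R=R_q$. Return its estimates $\widehat{\mathsf{Err}}_t$ and the interval $\widehat I=[\operatorname{avg}_t\widehat{\mathsf{Err}}_t\pm R]\cap[0,1]$.

### 3.2 Intuition and main guarantees

**Varied opponents substitute for repeated observations.** One comparison gives an unbiased measurement of any linear function $u_i=\beta_i^\top\chi$ of a cell's profile. Under the working model, the coordinates of $\chi$ are approximately translates of one analytic function of the cell's score. Combinations of these translates approximate every power $b^i$.

**Four comparisons verify the substitution.** The relations $u_1=b$ and $u_{i+1}=bu_i$ force $u_i=b^i$. The squared violation $(u_{i+1}-bu_i)^2$ has degree four in the profile, however large $i$ is. Its average can therefore be estimated without any model from cells seen four times. Step 4(a) minimizes an upper confidence bound on this average.

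**Low rank lets tasks share the verification.** A single task may contain no cell seen four times. Low rank ensures that a few coefficient vectors serve nearly all tasks, so such cells can be pooled. If this sharing fails, $Q$ is large and the interval widens.

**Theorem 3.1 (Finite-sample validity).** *For all dimensions, every preference array and every report, with probability at least $1-\alpha$,*
$$\operatorname{avg}_t\big|\widehat{\mathsf{Err}}_t-\mathsf{Err}_t\big|\le R.$$
*In particular, $\widehat I$ is honest.*

**Theorem 3.2 (Length under low rank plus noise).** *Under Assumption 2.2 and (1), for every report and every $K$,*
$$\mathbb E|\widehat I|\le2\,\mathbb E\min\{R,1\}\le\frac{C}{\log(e+n/D^{3/4})},$$
*where $C$ depends only on $r,B,\Omega,\alpha$.*

The expectation is over the noise and the data. The noise need not be small, so the scores of unobserved cells cannot in general be recovered. Even so, the number of ranking errors is recovered on most individual tasks.

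### 3.3 From error intervals to certified reports

The *false discovery proportion* of a report is its number of false claims divided by its number of claims.

**Corollary 3.3 (False discovery control).** *Fix $\gamma\in(0,1)$ and a number $J_0$ of candidate reports. Audit each at level $\alpha/J_0$, and accept it if $\operatorname{avg}_t\widehat{\mathsf{Err}}_t+R\le\gamma\operatorname{avg}_{t,m}|S_{tm}|$.*

1. *For every preference array, with probability at least $1-\alpha$, all accepted reports have false discovery proportion at most $\gamma$.*
2. *Suppose Assumption 2.2 and (1) hold, $H\to\infty$, and $\epsilon>0$ is fixed. With probability tending to one, the audit accepts every candidate that resolves at least $\epsilon D$ cells and has false discovery proportion at most $\gamma-\epsilon$.*

The candidates might be three-way low-rank certificates at several critical values. Up to the slack $\epsilon$, the audit chooses among them as well as an oracle that sees the true rankings.

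## 4 Optimality of the Three-Quarters Threshold

A lower bound requires that the noise matter near the top-$K$ boundary.

**Assumption 4.1 (Contested boundary).** The report $S$ is deterministic, and the noise has a density bounded by $B$. Let $\theta_t$ satisfy $\sum_m\Pr(\Theta_{tm}>\theta_t)=K$. For a constant $h_0>0$, at least $h_0d_t$ tasks have two sets $A_t^+,A_t^-$ of $\lceil h_0d_m\rceil$ models each, such that:

1. For $m\in A_t^+\cup A_t^-$, the density of $\Theta_{tm}$ is at least $h_0$ on $[\theta_t-h_0,\theta_t+h_0]$.
2. $S_{tm}>S_{tm'}$ whenever $m\in A_t^+$ and $m'\in A_t^-$.

For example, take task vectors with norms in $[1,2]$, and model vectors drawn uniformly from a ball and then centered. Let the noise be uniform on any fixed interval around zero, let $K=\lfloor d_m/10\rfloor$, and let $S$ be the top-$K$ list of $X$. Both assumptions then hold with probability tending to one.

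**Theorem 4.2 (Lower bounds).** *Suppose Assumptions 2.2 and 4.1 and condition (1) hold. There are $c,D_0>0$, depending only on $B,h_0,\Omega,\alpha$, such that the following hold under the working model when $D\ge D_0$.*

*(a) Every honest interval satisfies*
$$\mathbb E|I|\ge\frac c{\log(e+n/D^{3/4})}.$$

*(b) Every interval with coverage $1-\alpha$ over all BTL arrays satisfies $\mathbb E|I|\ge c/\log D$.*

*(c) Suppose instead that each observation is a uniformly sampled cell with a rating $Y\in\{\pm1\}$ of mean $\tau(\Theta_{tm})$. If $n\le D^{1-\epsilon}$, every interval with coverage $1-\alpha$ over all score matrices satisfies $\mathbb E|I|\ge c$. Here $c$ and $D_0$ also depend on $\epsilon$.*

Theorems 3.2 and 4.2(a) determine the optimal length up to a constant. The lower bound holds at each working model separately, so it applies even to a procedure designed with knowledge of $X$ and the noise law. By part (b), assuming BTL does not improve the order of the length once $n\ge D^{3/4+\epsilon}$.

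The proof of (a) builds a random preference array under which the report makes more errors. Its comparisons have exactly the working-model distribution unless some cell appears four times. For cells that do, the discrepancy is exponentially small in the reciprocal of the added error.

## 5 Near-Linear Certification under Exact Low Rank

Without idiosyncratic noise, second moments suffice. Let $\widetilde b$ be any prediction of $b$ that does not use folds 1 and 2. Put
$$U=\frac2D\big\langle\widehat b^1-\widetilde b,\ \widehat b^2-\widetilde b\big\rangle_++\frac{4v}{\alpha\sqrt D}.$$
Let $g_{tm}$ be $\widetilde b_{tm}$ minus the midpoint of the $K$-th and $(K+1)$-st largest predictions for task $t$. Define the report $S^{K,\delta}_{tm}=\operatorname{sign}(g_{tm})\mathbf 1\{|g_{tm}|\ge\delta\}$.

**Proposition 5.1 (Second-order certificate).** *For every preference array, with probability at least $1-\alpha$, the report $S^{K,\delta}$ has $\mathsf{Err}\le2U/\delta^2$ for all $K$ and $\delta>0$. Moreover,*
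$$\mathbb E[U\mid\widetilde b]\le C\big(\|\widetilde b-b\|_F^2/D+\sqrt D/n\big).$$

Suppose $\widetilde b$ has entrywise error of order $\varepsilon_n=\sqrt{\bar d\,\mathrm{polylog}(n\bar d)/n}$, the rate of Li et al. (2026a, Theorem 3.1) under exact low rank. Since $\sqrt D\le\bar d$, a margin of order $\varepsilon_n/\sqrt\gamma$ then certifies $\mathsf{Err}\le\gamma$.

**Scope.** Because $\mathsf{Err}$ is normalized by $D$, the results are most informative when $K$ is a fixed fraction of $d_m$. The constants in Algorithm 1 are large, and we make no claim about its performance at present leaderboard sizes. Whether assuming BTL, without low rank, lowers the threshold $D^{3/4}$ remains open.

## References

Arthur, D. and Vassilvitskii, S. (2007). k-means++: the advantages of careful seeding. *SODA*.

Carpentier, A., Klopp, O., Löffler, M. and Nickl, R. (2018). Adaptive confidence sets for matrix completion. *Bernoulli* 24.

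Chiang, W.-L. et al. (2024). Chatbot Arena: an open platform for evaluating LLMs by human preference. *ICML*.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19.

Frick, E. et al. (2025). Prompt-to-leaderboard. arXiv preprint.

Jadbabaie, A., Makur, A. and Shah, D. (2020). Estimation of skill distributions. arXiv:2006.08189.

Khosravi, H. and Huo, X. (2026). Rank confidence sequences: anytime-valid leaderboards. arXiv:2609.32211.

Lee, Y. and Barber, R. F. (2021). Distribution-free inference for regression: discrete, continuous, and in between. *NeurIPS*.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Li, J., Simchi-Levi, D. and Sun, W. W. (2026a). Low rank for rank: uncertainty-aware task-specific LLM ranking under sparse pairwise comparisons. arXiv:2605.29395.

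Li, J., Simchi-Levi, D. and Sun, W. W. (2026b). LLM evaluation as tensor completion: low rank structure and semiparametric efficiency. arXiv:2604.05460.

Mogstad, M., Romano, J. P., Shaikh, A. M. and Wilhelm, D. (2024). Inference for ranks with applications to mobility across neighbourhoods and academic achievement across countries. *Rev. Econ. Stud.* 91.

Neuhof, B. and Benjamini, Y. (2026). Rank intervals for leaderboards: a hierarchical framework for model evaluation. arXiv:2606.08679.

Shah, N. B. and Wainwright, M. J. (2018). Simple, robust and optimal ranking from pairwise comparisons. *JMLR* 18.

Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. *NeurIPS*.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.

Vandermeulen, R. A. and Scott, C. D. (2019). An operator theoretic approach to nonparametric mixture models. *Ann. Statist.* 47.

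---

# Supplementary Material

| Main-text result | Proof |
|---|---|
| Theorem 3.1 | Appendix S.2 |
| Theorem 3.2 and Corollary 3.3 | Appendix S.3 |
| Theorem 4.2 | Appendix S.4 |
| Propositions 2.1 and 5.1 | Appendix S.5 |

## S.1 Notation and basic tools

Constants $c,C>0$ depend only on the fixed parameters of the result being proved, and may change between lines. We use two published results.

- *Matrix Bernstein* (Tropp, 2015, Theorem 6.1.1). Let $W_i$ be independent centered $d_t\times d_m$ matrices with $\|W_i\|_{\rm op}\le u$. If $V$ bounds the operator norms of $\sum\mathbb EW_iW_i^\top$ and $\sum\mathbb EW_i^\top W_i$, then $\mathbb E\|\sum W_i\|_{\rm op}\le\sqrt{2V\log(d_t+d_m)}+u\log(d_t+d_m)/3$.
- *$k$-means++* (Arthur and Vassilvitskii, 2007). With $L$ centers, the expected sum of squared distances to the nearest center is at most $8(\log L+2)$ times its minimum.

**Lemma S.1 (Products across folds).** *Let $\widehat w_1,\dots,\widehat w_j\in\mathbb R^D$ be statistics of the form (2), with fixed opponent sets, from distinct folds. Each has covariance at most $vI$. Their entrywise product is unbiased for the product of their means, and has covariance at most $(1+v)^jI$.*

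*Proof.* Each observation contributes to one coordinate, and $\mathbb E[\omega_i^2\mathbf 1\{t_i=t,m_i=m\}]\le\Omega/D$. This gives the first claim. Hence $\mathbb E\widehat w_f\widehat w_f^\top\preceq w_fw_f^\top+vI$, where $w_f=\mathbb E\widehat w_f\in[-1,1]^D$.

By independence and the Schur product theorem, the second-moment matrix of the product is at most the entrywise product of these upper bounds. That matrix is the outer product of the mean plus a diagonal matrix with entries at most $(1+v)^j$. ∎

## S.2 Proof of Theorem 3.1: finite-sample validity

Condition on $M$, the report and step 1. Put
$$z=(\chi,-b\chi),\qquad\Gamma_g=\frac1D\sum_{t\in\mathcal T_g}\sum_mzz^\top,\qquad a_t=\mathbb E\widehat a_t,\qquad a_t'=\mathbb E\widehat a_t'.$$

**Step 1: the good event.** Projection onto the positive semidefinite cone does not increase the Frobenius distance to $\Gamma_g$. Lemma S.1 therefore gives
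$$\mathbb E\sum_g\|\widehat\Gamma_g-\Gamma_g\|_F^2\le\frac{4L^2(1+v)^4}D=\frac{\alpha\eta^2}2.$$
Similarly, $V_0=\operatorname{avg}_t(\|\widehat a_t-a_t\|_2^2+\|\widehat a_t'-a_t'\|_2^2)$ has mean at most $2L(1+v)/d_m=\alpha\eta_0/2$. Define
$$\Lambda=\max\Big\{1,\ \max_g\|\widehat\Gamma_g-\Gamma_g\|_F/\eta,\ V_0/\eta_0\Big\}.$$
Then $\mathbb E\Lambda\le3$, and Markov's inequality gives $\Pr(\Lambda>1)\le\alpha$.

**Step 2: all moments.** Fix $q$. For $t\in\mathcal T_g$ put $u_i(t,m)=\beta_{g,i}^\top\chi(t,m)$, and define the defect
$$\mathcal D(\beta)=\operatorname{avg}_{t,m}\sum_{i<k}(u_{i+1}-bu_i)^2.$$
This is the quadratic form of step 4(a) with the matrix in braces replaced by $\Gamma_g$. Since $\Gamma_g\preceq\Lambda(\widehat\Gamma_g+\eta I)$, the minimizer satisfies
$$\mathcal D(\beta)+\Lambda\eta_0\max_{g,i}\|\beta_{g,i}\|_2^2\le\Lambda Q.$$
Because $u_1=b$ and $|b|\le1$, induction gives $|u_j-b^j|\le\sum_{i<k}|u_{i+1}-bu_i|$ for $j\le k$.

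Let $\mu_t(P)=\operatorname{avg}_mP(b_{tm})$ and $\mu_t'(P)=\operatorname{avg}_mS_{tm}P(b_{tm})$. Let $e_t$ be the largest error of $\widehat\mu_t$ or $\widehat\mu_t'$ on a monomial of degree at most $k$. By Cauchy–Schwarz,
$$\operatorname{avg}_te_t\le\sqrt{(k-1)\mathcal D(\beta)}+\sqrt{\Lambda\eta_0}\max_{g,i}\|\beta_{g,i}\|_2\le\sqrt{k\Lambda Q}. \tag{S1}$$

**Step 3: top-$K$ membership.** Fix a task and $P\in\mathcal P_q$, and put $T'=\mathbf 1\{P(b)\ge1/2\}$. The sets indicated by $T$ and $T'$ are nested, so $\operatorname{avg}_m|T-T'|=|\operatorname{avg}_mT'-K/d_m|$. Also $|T'-P(b)|\le2P(b)\{1-P(b)\}$. Therefore
$$\operatorname{avg}_m|T-P(b)|\le\Phi_t(P):=|\mu_t(P)-K/d_m|+4\mu_t(P-P^2).$$
We have $|\widehat\Phi_t-\Phi_t|\le5A_qe_t$ on $\mathcal P_q$. It follows that
$$|\widehat{\mathsf{Err}}_t-\mathsf{Err}_t|\le\Phi_t(\widehat P_t)+A_qe_t\le\widehat\Phi_t(\widehat P_t)+6A_qe_t.$$
Combining this with (S1), simultaneously for all $q$,
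$$\operatorname{avg}_t|\widehat{\mathsf{Err}}_t-\mathsf{Err}_t|\le\sqrt\Lambda\,R_q. \tag{S2}$$
The theorem follows on the event $\Lambda=1$. ∎

## S.3 Proof of Theorem 3.2 and Corollary 3.3: length of the interval

We may assume that $H$ exceeds a large constant. Condition (1) implies
$$\bar d\log\bar d/n\le1/H,\qquad \min\{d_t,d_m\}\ge D^{1/4}\ge H.$$
For independent copies $\xi,\xi'$ of the noise, define
$$\psi(u)=\mathbb E\tau(u-\xi),\qquad\bar\psi(u)=\mathbb E\tau(u+\xi'-\xi),\qquad\bar b_{tm}=\operatorname{avg}_{m'}\bar\psi(x_{tm}-x_{tm'}).$$
Both functions are $1/2$-Lipschitz. The function $\bar\psi$ is odd, and $\bar\psi'\ge c$ on $[-2B,2B]$. Let $W$ be the $D\times d_m$ matrix
$$W_{(t,m),m'}=\tau(\Theta_{tm}-\Theta_{tm'})-\psi(\Theta_{tm}-x_{tm'}).$$
Its entries are bounded by 2. Given $\Theta_{tm}$, the entries of row $(t,m)$ with $m'\ne m$ are independent and centered.

### S.3.1 Groups and tiers

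Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections that average within groups and within tiers.

**Lemma S.2 (Block approximation).** *There is $c_1\in(0,1/5]$ such that $\mathbb E\|X-\Pi_1X\Pi_2\|_F\le C\sqrt D\,H^{-c_1}$.*

*Proof.* Apply matrix Bernstein to $\widehat b^0-b$, conditionally on the noise, with $u\le CD/n$ and $V\le CD\bar d/n$. This gives $\mathbb E\|\widehat b^0-b\|_{\rm op}\le C\sqrt{D/H}$.

Next,
$$b_{tm}=\operatorname{avg}_{m'}\psi(\Theta_{tm}-x_{tm'})+(W\mathbf 1)_{(t,m)}/d_m.$$
The first terms are bounded, independent across cells, and have means $\bar b_{tm}$. The second have second moments at most $C/d_m$. Matrix Bernstein for the former and the Frobenius norm for the latter yield $\mathbb E\|\widehat b^0-\bar b\|_{\rm op}\le C\sqrt{D/H}$.

The rows of $X$ lie in a sup-norm ball of radius $B$ in a subspace of dimension at most $r$. By a volume argument, $L$ balls of radius $CL^{-1/r}$ cover them. The same holds for the columns. Since $\bar\psi$ is Lipschitz, $\bar b$ is entrywise within $CL^{-1/r}$ of a matrix $G$ with at most $L$ distinct rows. It is equally close to a matrix with at most $L$ distinct columns.

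Optimality of $\check b$ gives $\|\check b-G\|_F^2\le2\langle\widehat b^0-G,\check b-G\rangle$. As $\check b-G$ has rank at most $2L$,
$$\|\check b-G\|_F\le2\sqrt{2L}\,\|\widehat b^0-\bar b\|_{\rm op}+2\|\bar b-G\|_F.$$
Thus $\mathbb E\|\check b-\bar b\|_F\le C\sqrt DH^{-c}$. The $k$-means++ guarantee and the triangle inequality now give, with a smaller $c$,
$$\mathbb E\|\bar b-\Pi_1\bar b\|_F+\mathbb E\|\bar b-\bar b\,\Pi_2\|_F\le C\sqrt DH^{-c}. \tag{S3}$$

It remains to pass from $\bar b$ to $X$. For columns, $|\bar b_{tm}-\bar b_{tm'}|\ge c|x_{tm}-x_{tm'}|$. For rows, put $\delta=x_t-x_s$, which is centered. Since $\bar\psi$ is odd, symmetrizing in $m,m'$ gives
$$\langle\delta,\bar b_t-\bar b_s\rangle\ge\frac c{2d_m}\sum_{m,m'}(\delta_m-\delta_{m'})^2=c\|\delta\|_2^2.$$
Hence $\|\bar b_t-\bar b_s\|_2\ge c\|x_t-x_s\|_2$. A within-cluster sum of squares is a weighted sum of squared pairwise distances, so (S3) also holds for $X$. Finally, $\|X-\Pi_1X\Pi_2\|_F\le\|X-\Pi_1X\|_F+\|X-X\Pi_2\|_F$. ∎

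Let $y_{gj}\in[-B,B]$ be the value of $\Pi_1X\Pi_2$ on $\mathcal T_g\times\mathcal M_j$, and let $w_j=|\mathcal M_j|/d_m$. Define the ideal profile and win rate of group $g$ by
$$\chi_g^\circ(\theta)=\big(w_j\psi(\theta-y_{gj})\big)_{j\le L},\qquad F_g(\theta)=\mathbf 1^\top\chi^\circ_g(\theta).$$
For $t\in\mathcal T_g$, put
$$\epsilon_t=\operatorname{avg}_m|(X-\Pi_1X\Pi_2)_{tm}|,\qquad\delta_{tm}=\|\chi(t,m)-\chi_g^\circ(\Theta_{tm})\|_1\le2.$$
Set $\epsilon=H^{-c_1/4}$.

**Lemma S.3 (Profiles).** $\mathbb E\operatorname{avg}_t\epsilon_t+\mathbb E\operatorname{avg}_{t,m}\delta_{tm}\le C\epsilon^4$.

*Proof.* The first term is bounded by Lemma S.2. For the second, the tiers depend on the noise, so we need a bound uniform over opponent sets. For every set $A$,
$$\operatorname{avg}_{t,m}\big(W\mathbf 1_A/d_m\big)^2\le\zeta:=D^{-1}\operatorname{avg}_{m',m''}|(W^\top W)_{m'm''}|.$$
An off-diagonal entry of $W^\top W$ is a sum of independent contributions from the tasks. Each is bounded by $4d_m$. Its mean is at most 8 in absolute value, because only $m\in\{m',m''\}$ contributes. Diagonal entries are at most $4D$. Thus $\mathbb E\zeta\le C(d_t^{-1/2}+d_m^{-1})\le CH^{-1/2}$.

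Summing over tiers gives $\operatorname{avg}\delta_{tm}\le\operatorname{avg}\epsilon_t+L\sqrt\zeta$, and $LH^{-1/4}\le C\epsilon^4$. ∎

### S.3.2 Powers of the win rate are nearly linear in the profile

Call a group *good* if it contains a task with $\epsilon_t\le\epsilon$.

**Lemma S.4 (Linear surrogates).** *For every good group $g$ and every $i\ge1$, there is $\beta\in\mathbb R^L$ with*
$$\|\beta\|_\infty\le\epsilon^{-1/2},\qquad\sup_{|\theta|\le2B}|\beta^\top\chi_g^\circ(\theta)-F_g(\theta)^i|\le C\epsilon^c.$$

*Proof.* **Step 1: duality.** Let $\nu$ be a signed measure on $[-2B,2B]$ of total variation at most one, and put $h(y)=\int\psi(\theta-y)\,\nu(d\theta)$. By the minimax theorem, it suffices to show for every such $\nu$ that
$$\int F_g^i\,d\nu-\epsilon^{-1/2}\sum_jw_j|h(y_{gj})|\le C\epsilon^c.$$
This is immediate unless $\sum_jw_j|h(y_{gj})|\le\sqrt\epsilon$, so assume that inequality. For a task in the group with $\epsilon_t\le\epsilon$, we get $\operatorname{avg}_m|h(x_{tm})|\le2\sqrt\epsilon$. Hence $|h(x_{tm})|\le4\sqrt\epsilon$ for at least half the models.

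Let $p=\lfloor c_2\log(1/\epsilon)\rfloor$, with $c_2$ small enough that $1/(2Bp)\ge d_m^{-1/2}$. By Assumption 2.2, an interval of length $1/(2Bp)$ contains at most $d_m/(2p)$ scores. We can therefore greedily choose $p$ points of $[-B,B]$, separated by at least $1/(4Bp)$, at which $|h|\le4\sqrt\epsilon$.

**Step 2: propagation of smallness.** In the variable $z=e^{-y}$, the function $h$ becomes
$$\widetilde h(z)=\int\mathbb E\Big[1-\frac2{1+ze^{\theta-\xi}}\Big]\nu(d\theta).$$
It is holomorphic and bounded by 5 on the disc with diameter $[-e^{-3B}/2,\,2e^B]$. Map that disc affinely onto the unit disc. The chosen points become real nodes $z_1<\dots<z_p$ in a fixed compact subset, with gaps at least $c/p$.

Let $\mathcal B(z)=\prod_j(z-z_j)/(1-z_jz)$, and let $\mathcal B_j$ omit the $j$-th factor. Then
$$|\mathcal B_j(z_j)|\ge(c/2p)^{p-1}(j-1)!\,(p-j)!\ge C^{-p}.$$
The interpolant $h_1=\sum_j\widetilde h(z_j)\mathcal B_j/\mathcal B_j(z_j)$ is thus bounded on the unit disc by $C^p\sqrt\epsilon$. This is at most $\epsilon^{1/4}$ if $c_2$ is small.

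Since $\widetilde h-h_1$ vanishes at the nodes, the maximum principle gives $|\widetilde h-h_1|\le6|\mathcal B|$. On any fixed compact subset of the unit disc, $|\mathcal B|\le e^{-cp}$. Returning to the original variable,
$$|\widetilde h(z)|\le C\epsilon^c\qquad\text{for }|z|\le e^{-3B}/4.$$

**Step 3: exponential moments.** The constant Taylor coefficient of $\widetilde h$ at zero is $-\int d\nu$. For $j\ge1$, the $j$-th coefficient is $-2(-1)^j\,\mathbb Ee^{-j\xi}\int e^{j\theta}d\nu$. Cauchy's estimate and $\mathbb Ee^{-j\xi}\ge e^{-jB}$ give
$$\Big|\int e^{j\theta}d\nu\Big|\le C^{j+1}\epsilon^c\qquad(j\ge0).$$

As a function of $w=e^\theta$, $F_g$ is an average of maps $(aw-1)/(aw+1)$ with $a>0$. So $F_g^i$ is holomorphic and bounded by one on $\operatorname{Re}w>0$. Expanding at $w=e^{2B}$ gives $F_g^i=\sum_jf_j(1-e^{\theta-2B})^j$ with $|f_j|\le1$. Therefore
$$\Big|\int F_g^i\,d\nu\Big|\le\sum_{j\ge0}\min\big\{C^{j+1}\epsilon^c,\ (1-e^{-4B})^j\big\}\le C\epsilon^{c'}.$$
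The last step splits the sum at a small multiple of $\log(1/\epsilon)$. ∎

### S.3.3 Final assembly

**Step 1: the ridge objective.** Take $\beta_{g,1}=\mathbf 1$. For $i\ge2$, take $\beta_{g,i}$ from Lemma S.4 on good groups, and zero elsewhere. On good groups, $|b_{tm}-F_g(\Theta_{tm})|\le\delta_{tm}$, so
$$|u_{i+1}-bu_i|\le C\epsilon^c+3\epsilon^{-1/2}\delta_{tm}.$$
The other groups contain at most a fraction $\operatorname{avg}_t\epsilon_t/\epsilon$ of the tasks, and their defect is at most one per cell. Lemma S.3 gives $\mathbb E\mathcal D(\beta)\le CkH^{-c}$.

Also $\sum_{g,i}\|\beta_{g,i}\|_2^2\le kL^2/\epsilon$, $\eta+\eta_0\le CL/H$, and $\widehat\Gamma_g\preceq\Gamma_g+\Lambda\eta I$. Evaluating the objective at this $\beta$ yields
$$\mathbb EQ\le CkH^{-c}+CkL^3/(H\epsilon)\le CkH^{-c}. \tag{S4}$$

**Step 2: the polynomial step.** On $[-1,1]$ we have $\kappa(u)\le u^{-4}$, and $\kappa(u)\ge(2q/\pi)^4$ for $|u|\le1/q$. Hence
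$$|P_s(y)-\mathbf 1\{y\ge s\}|\le C(1+q|y-s|)^{-3}.$$
Choose $s$ within $1/q$ of the $K$-th largest win rate of task $t$. Since $P(1-P)\le|T-P|$,
$$\Phi_t(P_s)\le5\operatorname{avg}_m|T_{tm}-P_s(b_{tm})|\le C\operatorname{avg}_m(1+q|b_{tm}-s|)^{-3}.$$

Divide the real line into intervals of length $1/q$, noting that $1/q\ge d_m^{-1/2}$. The fraction of the $\Theta_{tm}$ in each has mean at most $B/q$, and the variances of these fractions sum to at most $1/d_m$. The largest fraction thus has mean at most $C/q$.

Within a task, $b_{tm}$ is the value at $\Theta_{tm}$ of the map $\theta\mapsto\operatorname{avg}_{m'}\tau(\theta-\Theta_{tm'})$. Its slope is at least $c$ on $[-2B,2B]$. An interval of win rates of length $1/q$ therefore corresponds to at most $C$ of the score intervals. Summing over distances from $s$ gives
$$\mathbb E\min_{P\in\mathcal P_q}\Phi_t(P)\le C/q. \tag{S5}$$

**Step 3: the choice of degree.** The polynomials $P$ and $P-P^2$ have degree at most $8q$ and are bounded by one on $[-1,1]$. Their Chebyshev expansions show that $A_q\le C^q$. By (S1), (S4), (S5) and Cauchy–Schwarz,
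$$\mathbb ER_q\le C/q+11A_q\,\mathbb E\sqrt{k\Lambda Q}\le C/q+C^qH^{-c}.$$
Take $q$ to be an odd integer near a small multiple of $\log H$. Then $\mathbb ER\le C/\log H$, proving Theorem 3.2. ∎

Part 1 of Corollary 3.3 is a union bound. For part 2, $R\to0$ in probability and $\mathbb E\Lambda\le3$. By (S2), $\operatorname{avg}_t\widehat{\mathsf{Err}}_t+R-\mathsf{Err}\to0$ in probability for each candidate. The candidates described satisfy $\mathsf{Err}\le\gamma\operatorname{avg}|S_{tm}|-\epsilon^2$, so they are accepted. ∎

## S.4 Proof of Theorem 4.2: lower bounds

Fix an integer $J\ge1$, and put $k=4J+1$ and $\lambda_j=\min\{1,2^{j-J}\}$. We tilt the score density at frequency $k$, which moves mass of order $1/k$ across the boundary. We then leave the BTL model slightly, so as to restore the first three moments exactly.

### S.4.1 Exact repair of three moments

**Lemma S.5.** *For either sign, there is a random sequence $Z=(Z_j)_{j\ge1}$ with the following properties.*

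1. *$|Z_j|\le64^j$.*
2. *Its mixed moments of order at most three equal those of $(\cos j\phi)_{j\ge1}$ for $\phi$ uniform on $[0,\pi]$.*
3. *With probability $1-2^{-J}$, it is drawn as $Z_j=(1-\lambda_j)\cos j\phi$, where $\phi$ has density $(1\pm\cos k\phi)/\pi$.*

*Proof.* Put $p_0=2^{-J}$, so that $2p_0\le\lambda_j\le2^jp_0$. The target sequence has mean zero and second-moment matrix $I/2$. For $i\le j\le l$, its third moment is $1/4$ if $l=i+j$, and zero otherwise.

The component in property 3 has $Z_j=0$ for $j\ge J$. Its moments of order at most three involve frequencies below $k$, so the tilt does not affect them. After weighting this component by $1-p_0$, the only missing moments are:

- a variance $\frac12\{1-(1-p_0)(1-\lambda_j)^2\}\in[\lambda_j/2,\,3\lambda_j/2]$ in coordinate $j$;
- a third moment $t_{ij}=\frac14\{1-(1-p_0)(1-\lambda_i)(1-\lambda_j)(1-\lambda_{i+j})\}\in[0,\lambda_{i+j}]$ at $(i,j,i+j)$, for $i\le j$.

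We supply these with the remaining probability $p_0$. Let $e_j$ be the coordinate vectors and $\varepsilon,\varepsilon'$ independent random signs. For each $i\le j$, with probability $p_{ij}=p_04^{-j}32^{-2i}$, take
$$Z=32^i\varepsilon\,e_i+s_{ij}\varepsilon'e_j+s_{ij}\varepsilon\varepsilon'e_{i+j},\qquad s_{ij}^2=\frac{t_{ij}}{(1+\mathbf 1\{i=j\})\,32^ip_{ij}}.$$
This component is centered and has diagonal second moments. It contributes exactly $t_{ij}$ at $(i,j,i+j)$, and no other third moment.

A coordinate $a$ can occur in the first, second or third position. Using $\lambda_{i+a}\le2^i\lambda_a$, the total variance it receives is at most
$$\sum_{j\ge1}p_04^{-j}+\sum_{i\ge1}16^{-i}\lambda_a+\sum_{i\ge1}32^{-i}\lambda_a\le\Big(\frac16+\frac1{15}+\frac1{31}\Big)\lambda_a<\frac{\lambda_a}2.$$
A variance $v_a\in[0,3\lambda_a/2]$ is therefore still missing. Supply it by taking $Z=\varepsilon(4^av_a/p_0)^{1/2}e_a$ with probability $p_04^{-a}$.

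The added probabilities sum to less than $p_0$, and we put the rest on $Z=0$. Property 1 follows from $s_{ij}^2\le2^{i+j}4^j32^i\le512^j$ and $4^av_a/p_0\le\frac32 8^a$. ∎

### S.4.2 The alternative preference array

**Generalized scores.** For a finite signed measure $\sigma$ on $\mathbb R$, let $\|\sigma\|$ be the supremum of $|\int f\,d\sigma|$ over holomorphic $f$ bounded by one on the strip $|\operatorname{Im}z|<1$. A *generalized score* is an element of the completion in this norm. An ordinary score $\theta$ is identified with the point mass $\delta_\theta$, which has norm one.

Since $|\tau(z-z')|\le\tan1<2$ for $z,z'$ in the strip, the skew form
$$[\sigma,\sigma']=\iint\tau(u-u')\,\sigma(du)\,\sigma'(du')$$
satisfies $|[\sigma,\sigma']|\le2\|\sigma\|\|\sigma'\|$ and extends to generalized scores.

Let $h\le h_0/2$ be a small constant and $\rho\in[h,2h]$. The cosine coefficients of $\phi\mapsto f(\theta_t+\rho\cos\phi)$ are integrals of $f$ against signed measures $c_j$. The function $f(\theta_t+\rho(w+w^{-1})/2)$ is holomorphic and bounded by one for $2h\le|w|\le1/(2h)$. Cauchy's estimate gives
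$$\delta_{\theta_t+\rho\cos\phi}=c_0+\sum_{j\ge1}c_j\cos j\phi,\qquad\|c_j\|\le2(2h)^j. \tag{S6}$$

**Construction.** Let $\rho$ and $\phi$ be independent and uniform on $[h,2h]$ and $[0,\pi]$. The density of $\rho\cos\phi$ at $u\in[-2h,2h]$ is
$$\frac1{\pi h}\int_{\max\{h,|u|\}}^{2h}\frac{d\rho}{\sqrt{\rho^2-u^2}}\le\frac1h.$$
By Assumption 4.1, for $m\in A_t^\pm$ the law of $\Theta_{tm}$ is a mixture giving weight $\pi_0=h_0h$ to $\theta_t+\rho\cos\phi$.

The alternative replaces this component, independently for each such cell, by
$$\sigma_{tm}=c_0+\sum_{j\ge1}Z_jc_j,$$
with $Z$ from Lemma S.5 independent of $\rho$. Use the minus sign on $A_t^+$ and the plus sign on $A_t^-$. All other scores remain point masses with their original laws. Set $M_t(m,m')=[\sigma_{tm},\sigma_{tm'}]$.

Give each cell a *nominal score* $\vartheta_{tm}$. On the replaced component it is $\theta_t+\rho\cos\phi$ with the tilted angle, which is drawn separately in the exceptional case of probability $2^{-J}$. Otherwise it is the ordinary score. Its density is at most $2B$. By (S6) and Lemma S.5,
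$$\|\sigma_{tm}-\delta_{\vartheta_{tm}}\|\le Ch\quad\text{always},\qquad\mathbb E\|\sigma_{tm}-\delta_{\vartheta_{tm}}\|\le C2^{-J}. \tag{S7}$$
Nominal scores lie in $[-2B,2B]$. Thus $|M_t(m,m')|\le\tanh(2B)+Ch$. Fix $h$ small enough that this is below one and $\|\sigma_{tm}\|\le2$. Then $M$ is a preference array.

### S.4.3 Indistinguishability

Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the data under the working model and the alternative.

**Lemma S.6.** $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le CH^42^{-J}$.

*Proof.* Condition on the sampled triples, and change the law of one cell at a time. For one change, condition also on all other generalized scores. Suppose the cell takes part in $\ell$ comparisons, against scores $\sigma_1,\dots,\sigma_\ell$. Only these outcomes are affected. Orienting them toward the cell, the outcome vector $y$ has probability
$$\prod_{i\le\ell}\frac{1+y_i[\sigma,\sigma_i]}2.$$
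If $\ell\le3$, its expectation is unchanged, by property 2 of Lemma S.5 and absolute convergence.

For general $\ell$, pass through the point mass at the nominal score. By (S7), replacing $\sigma$ with $\delta_\vartheta$ costs at most $C\ell2^{-J}$ in total variation. At $\sigma=\delta_z$, the product extends holomorphically in $z$ to the strip, where it is bounded by $3^\ell$. By (S6), removing the tilt changes its expectation by at most $3^\ell(2h)^k$. Summing over $y$, the total cost is at most $C6^\ell2^{-J}$.

Each $\ell$ is binomial with mean at most $2\Omega n/D$. Since $n\le D$, summing over cells gives
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le C2^{-J}D\sum_{\ell\ge4}\frac{(12\Omega n/D)^\ell}{\ell!}\le C2^{-J}\frac{n^4}{D^3}.\qquad∎$$

### S.4.4 Separation of the errors

**Lemma S.7.** *There are numbers $e_0,e_1$ with $e_1-e_0\ge c/J$ such that, under the working model ($i=0$) and the alternative ($i=1$),*
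$$\mathbb E_i|\mathsf{Err}-e_i|\le C(2^{-J/2}+d_m^{-1/2}).$$

*Proof.* Under the working model take $\vartheta=\Theta$. Put $\widetilde T_{tm}=\mathbf 1\{\vartheta_{tm}>\theta_t\}$. Let $\widetilde{\mathsf{Err}}$ be the error computed with $\widetilde T$ in place of $T$, and let $e_i=\mathbb E_i\widetilde{\mathsf{Err}}$. Its standard deviation is at most $D^{-1/2}$.

As $k\equiv1\pmod4$, we have $\int_0^{\pi/2}\cos k\phi\,d\phi=1/k$. The tilt therefore lowers $\mathbb E\widetilde T_{tm}$ by $\pi_0/(\pi k)$ on $A_t^+$ and raises it equally on $A_t^-$. So $\sum_m\mathbb E_i\widetilde T_{tm}=K$ under both laws, and $e_1-e_0\ge h_0^2\pi_0/(\pi k)$.

To compare $T$ with $\widetilde T$, fix a task. Put $G(\theta)=\operatorname{avg}_{m'}\tau(\theta-\vartheta_{tm'})$, which has slope at least $c$ on $[-2B,2B]$. By (S7), $\mathbb E_i|b_{tm}-G(\vartheta_{tm})|\le C2^{-J}$.

Let $T'_{tm}=\mathbf 1\{b_{tm}>G(\theta_t)\}$. If $T'_{tm}\ne\widetilde T_{tm}$, then either $|\vartheta_{tm}-\theta_t|\le2^{-J/2}$ or $|b_{tm}-G(\vartheta_{tm})|\ge c2^{-J/2}$. Each event has probability at most $C2^{-J/2}$.

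Finally, $T$ and $T'$ indicate nested sets, so
$$\sum_m|T-T'|=\Big|\sum_mT'-K\Big|\le\sum_m|T'-\widetilde T|+\Big|\sum_m\widetilde T-K\Big|.$$
The last term has mean at most $\sqrt{d_m}$. Hence $\mathbb E_i\operatorname{avg}_m|T-\widetilde T|\le C(2^{-J/2}+d_m^{-1/2})$, which proves the lemma. ∎

### S.4.5 Final assembly

**Part (a).** Put $\Delta=e_1-e_0$ and $\varepsilon_0=(1-2\alpha)/4$. Take $J=\lceil C_1\log(e+H)\rceil$ with $C_1$ large. Lemma S.6 gives $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\varepsilon_0$. We have $J\le C\log D$ and $d_m\ge D^{1/4}$. For large $D$, Lemma S.7 and Markov's inequality thus give $|\mathsf{Err}-e_i|\le\Delta/4$ with probability at least $1-\varepsilon_0$ under law $i$.

An honest interval covers under every mixture of preference arrays. It therefore meets $[e_i\pm\Delta/4]$ with $\mathbb P_i$-probability at least $1-\alpha-\varepsilon_0$. Under $\mathbb P_0$ it meets both sets with probability at least $1-2\alpha-3\varepsilon_0=\varepsilon_0$. Hence $\mathbb E_0|I|\ge\varepsilon_0\Delta/2\ge c/J$.

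**Part (b).** Use $\sigma_{tm}=\delta_{\vartheta_{tm}}$, so that the alternative is a mixture of BTL arrays. The proof of Lemma S.6, summed over all $\ell$, gives total variation at most $CD2^{-J}$. Lemma S.7 still applies. Take $J=\lceil C_1\log D\rceil$ and conclude as in (a).

**Part (c).** The density of $\tau(\Theta_{tm})$ is bounded below near $\tau(\theta_t)$ for $m\in A_t^\pm$. Its law thus contains a component $\tau(\theta_t)+\rho\cos\phi$ of constant weight. Tilt the angle of this component as in (b).

For a cell rated $\ell<k$ times, each outcome probability is a polynomial of degree at most $\ell$ in $\cos\phi$, so the tilt has no effect. The total variation is at most the probability that some cell is rated at least $k$ times. This is at most $D(n/D)^k\le D^{1-k\epsilon}$. The proof of Lemma S.7 applies unchanged. Take $J$ to be a large constant with $k\epsilon>1$, and conclude as in (a). ∎

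## S.5 Proofs of Propositions 2.1 and 5.1

**Proposition 2.1.** Fix a cell, and change its score enough to reverse its top-$K$ status. The rank increases by at most one, also after recentering the row. The two data sets can be coupled to agree unless this cell is sampled, which has probability at most $2\Omega n/D$. A correct claim about the cell under the first model is false under the second. Its probability is thus at most $\alpha+2\Omega n/D$. Average over cells. ∎

**Proposition 5.1.** Condition on $\widetilde b$. Put $e=\widetilde b-b$ and $\mathcal R=\|e\|_F^2/D$. By Lemma S.1, $\widehat{\mathcal R}=\langle\widehat b^1-\widetilde b,\widehat b^2-\widetilde b\rangle/D$ has mean $\mathcal R$ and variance at most $(2v\mathcal R+v^2)/D$. This gives the bound on $\mathbb EU$. By Chebyshev's inequality, with probability at least $1-\alpha$,
$$\mathcal R\le\widehat{\mathcal R}+\frac{\mathcal R}2+\frac v{\alpha D}+\frac v{\sqrt{\alpha D}},$$
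and hence $\mathcal R\le U$.

Within each task, pair every model $m$ wrongly placed in the predicted top $K$ with a distinct model $m'$ wrongly left out. Then $b_{tm'}\ge b_{tm}$, so $e_{tm}-e_{tm'}\ge|g_{tm}|+|g_{tm'}|$. It follows that $g_{tm}^2+g_{tm'}^2\le2(e_{tm}^2+e_{tm'}^2)$. Every false claim belongs to one such pair and has $|g_{tm}|\ge\delta$. Summing gives $\delta^2\,\mathsf{Err}\le2\mathcal R\le2U$ for all $K$ and $\delta$. ∎
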